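# Quadratically Many Attractors of Reinforcement Learning in the Non-Linear Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about any learning rule is whether it reaches the same solution from every initial condition. Schmid and Murray derived flow equations for a nonlinear perceptron that classifies two Gaussian distributions. For isotropic inputs, they argued that supervised learning (SL) and reinforcement learning (RL) each have a single stable fixed point. Here we determine how far this conclusion can fail for general covariances and positive weight decay. In every dimension $N\ge 8$, we construct a task on which the RL flow has at least $(N-3)^2/8-2$ stable fixed points that each misclassify more than a quarter of the inputs. On the same task, SL and the best RL solution are almost perfect. The construction applies both to the logistic perceptron and to the closed-form, error-function flow equations. For the latter, we prove a matching upper bound of $O(N^2)$ attractors on every two-Gaussian task. The value one quarter is also sharp: if the class means are opposite and the regularized reward can be made nearly perfect, no fixed point has an error appreciably above it.

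## Introduction

A neuron trained with reward and a neuron trained with labels can face the same data and follow different flows in weight space. The attractors of these flows are the possible lasting outcomes of slow learning. Their number and quality therefore limit what can be predicted about a trained neuron without knowing its history.

Schmid and Murray (2024) obtained both flows in closed form for two Gaussian classes with arbitrary means and covariances. Their fixed-point analysis treats opposite means and a shared isotropic covariance, and concludes that each flow has one globally stable fixed point. Their application to MNIST, however, uses a separate covariance for each class. For regularized SL, convexity extends uniqueness to that setting. For RL, no such argument is available.

One line of earlier work studies single neurons on finite training sets. There, spurious minima exist (Sontag and Sussmann, 1989) and can be exponentially numerous (Auer et al., 1995), but the constructions place many examples individually. For policy gradients, there are structural conditions that exclude suboptimal stationary points (Bhandari and Russo, 2019), and algebraic bounds on critical points for finite state spaces (Müller and Montúfar, 2021).

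Another line studies the geometry of two Gaussians. Their admissible linear classifiers form a one-parameter family (Anderson and Bahadur, 1962), and iterative methods seek a local minimum of the error (Gyamfi et al., 2017). A mixture density with two Gaussian components in $\mathbb R^N$ has at most $N+1$ modes, and this is attained (Ray and Ren, 2012). These results might suggest at most linearly many attractors. To our knowledge, the number has not previously been bounded from either side.

Here we show that the worst-case order for the closed-form RL flow is $N^2$. The main step is a construction in which unequal class noise and weight decay each contribute a factor of order $N$. All of the attractors it produces can be made to abandon one class, even though the task is easy. We then prove that neither the order of their number nor the size of their error can be increased, in the settings specified below.

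## Flow equations and their potential

The label $y=\pm1$ is uniform, and $\mathbf x\mid y\sim\mathcal N(\boldsymbol\mu^y,\Sigma_y)$ in $\mathbb R^N$, with $\Sigma_\pm$ positive definite. Write $\mathbf m_\pm=\pm\boldsymbol\mu^\pm$. We call the task *centered* if $\mathbf m_+=\mathbf m_-=\boldsymbol\mu\ne0$.

With weight decay $\lambda$, the mean updates of SL and of REINFORCE (Williams, 1992) give the flows

$$
\text{SL:}\quad\dot{\mathbf w}=\langle\phi(-y\mathbf w\cdot\mathbf x)\,y\mathbf x\rangle-\lambda\mathbf w,
$$

$$
\text{RL:}\quad\dot{\mathbf w}=\mathbf F(\mathbf w)=2\langle k(\mathbf w\cdot\mathbf x)\,y\mathbf x\rangle-\lambda\mathbf w,
\tag{1}
$$

where $k(z)=\phi(z)\phi(-z)$. We consider two choices of $\phi$:

- The **logistic flow** has $\phi(z)=1/(1+e^{-z})$.
- The **closed-form flow** of Schmid and Murray substitutes $\phi(z)=\Phi(\sqrt{\pi/8}\,z)$ into these expressions, where $\Phi$ is the standard normal distribution function.

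In both cases $k$ is positive, even, decreasing on $[0,\infty)$, and has all moments. Dividing $\mathbf F$ by $\int k$ changes only the units of time and of $\lambda$, so we take $k$ to be a probability density.

Let $\zeta$ have density $k$ and variance $\nu$, and let $G$ be an independent standard normal variable. Then $\mathbf F=\nabla U$, where

$$
U(\mathbf w)=R(a_+,q_+)+R(a_-,q_-)-1-\tfrac\lambda2|\mathbf w|^2,
\qquad R(a,q)=\Pr(a+\sqrt q\,G+\zeta>0),
\tag{2}
$$

with $a_\pm=\mathbf m_\pm\cdot\mathbf w$ and $q_\pm=\mathbf w^T\Sigma_\pm\mathbf w$. We call $U$ the regularized reward. It is always less than $1$.

We measure the quality of a weight vector by the error of its decision boundary, $\operatorname{err}(\mathbf w)=\Pr(y\mathbf w\cdot\mathbf x\le0)$. The symmetry of $\zeta$ gives

$$
\operatorname{err}(\mathbf w)\le 1-U(\mathbf w).
\tag{3}
$$

An *attractor* is an asymptotically stable fixed point. Every attractor of the RL flow is a strict local maximum of $U$.

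We assume $\lambda>0$ throughout. Without weight decay, the RL flow on a centered task has no fixed point, even with input noise. Indeed, $\mathbf w\cdot\mathbf F$ then has the sign of $\boldsymbol\mu\cdot\mathbf w$, and $\mathbf F$ is a positive multiple of $\boldsymbol\mu$ when $\boldsymbol\mu\cdot\mathbf w=0$.

## Attractors of the nonlinear perceptron

### Many attractors on an easy task

**Theorem 1.** *Consider either the logistic or the closed-form flow. For every $N\ge8$ and $\varepsilon>0$, there are a centered task in $\mathbb R^N$ and a $\lambda>0$ with the following properties.*

1. *The RL flow has at least $(N-3)^2/8-2$ linearly stable fixed points with error greater than $1/4$.*
2. *The maximum of $U$ exceeds $1-\varepsilon$, so every global maximizer has error less than $\varepsilon$.*
3. *The SL flow with the same weight decay converges from every initial condition to one fixed point, whose error is less than $\varepsilon$.*

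Multiplying the inputs by $c$ has the same effect on the fixed-point structure as dividing $\lambda$ by $c^2$. The value of $\lambda$ can therefore be prescribed in advance.

The appendix contains all proofs, and we outline the mechanism here. Suppose the perceptron is nearly deterministic and one class is very noisy along the current weight vector. After rescaling and separating off one stable direction, $-U$ approaches a function

$$
L(p,t)=Q_-(p)-\frac{2}{\sqrt{Q_+(p)}}+\frac{Q_0(p)}t+t.
\tag{4}
$$

Here $p$ describes the direction of $\mathbf w$, and $t$ measures the variance of the output noise relative to the squared signal. The nonnegative quadratic polynomials $Q_\pm$ and $Q_0$ represent the two class variances and the squared weight norm. They can be chosen freely.

Balancing the first two terms creates an extremely flat valley. The remaining variation along the valley can be made into a prescribed polynomial of degree proportional to $N$. The last two terms, acting on a separate group of inputs, single out $m$ preferred values $s_1,\dots,s_m$ of the rescaled output noise $s$.

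The two effects can be coupled so that the limiting landscape is

$$
\frac{(Y+s)^2-Y-2s}{s^2}\,(Y-s)^2+D(s),
\qquad Y=2+T_\ell(x).
\tag{5}
$$

Here $x$ is the position along the valley, $T_\ell$ is the Chebyshev polynomial of degree $\ell$, and $D\ge0$ vanishes at each $s_j$. The curve $s=Y(x)$ passes through each preferred value $\ell$ times. This gives $\ell m$ minima using only $2\ell+m+3$ inputs.

### A matching upper bound

**Theorem 2.** *There is an absolute constant $C$ such that, for every two-Gaussian task in $\mathbb R^N$ and every $\lambda>0$, the closed-form RL flow has at most $CN^2$ attractors. The task need not be centered.*

A fixed point solves a linear system with matrix $\lambda I+\alpha_+\Sigma_++\alpha_-\Sigma_-$. Eliminating $\mathbf w$ leaves eight scalar equations, whose degrees grow with $N$ only in the two variables $\alpha_\pm$. Similar eliminations underlie the ridgeline of Ray and Lindsay (2005) and the treatment of few quadratic equations by Barvinok (1993).

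We count solutions by the method of Khovanskii (1991), which Améndola et al. (2020) and Nguyen (2026) applied to the modes of Gaussian mixtures. Tracking the degree in $\alpha_\pm$ separately gives the exponent two.

The same method shows that the quadratic count is not inherited from the classification error itself.

**Proposition 3.** *On a centered task, the restriction of $\operatorname{err}$ to the hyperplane $\boldsymbol\mu\cdot\mathbf w=1$ has $O(N)$ nondegenerate critical points.*

This hyperplane represents every decision boundary through the origin that performs better than chance. Output noise and weight decay, both often regarded as smoothing a landscape, can thus raise the number of nondegenerate local optima above this linear limit.

### The largest error at a fixed point

At the attractors in Theorem 1, the perceptron classifies one class almost perfectly and is near chance on the other. On an easy centered task, nothing worse can happen.

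**Theorem 4.** *Consider either flow. For every $\varepsilon>0$ there is a $\delta>0$, independent of $N$, $\lambda$ and the task, with the following property. If the task is centered and $\max U\ge1-\delta$, then every fixed point of the RL flow has error at most $1/4+\varepsilon$.*

By Theorem 1, the constant $1/4$ cannot be lowered.

### Inputs with more than two components

The flow (1) depends on the data only through $y\mathbf x$, which has so far been an equal mixture of two Gaussians. Each further component adds one power of $N$.

**Corollary 5.** *Fix $K\ge2$. Let $y\mathbf x$ range over equal mixtures of $K$ nondegenerate Gaussians in $\mathbb R^N$, and let $\lambda>0$. The largest possible number of attractors of the closed-form RL flow is $\Theta(N^K)$ as $N\to\infty$, with constants depending on $K$.*

## Discussion

We have determined the worst-case order of the number of attractors in the flow equations of Schmid and Murray. With weight decay, SL has one attractor on every two-Gaussian task, while RL can have order $N^2$ and no more. The difference is present in the mean dynamics, so reducing the learning rate does not remove it.

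One limitation is that the examples are finely tuned. Their covariances are very badly conditioned, and the barriers between neighboring attractors are small. We prove no lower bound on the basins of attraction, and make no claim about typical data or initial conditions. A finite learning rate may allow the weights to move between these attractors. Moment equations at finite step size (Schmid and Murray, 2026) offer one way to study when this happens.

A second limitation is that the upper bound uses differential identities of the error function and Owen's $T$ function. We have not proved it for the logistic flow, although Theorems 1 and 4 hold there. The best constant in front of $N^2$ also remains open, as does the count when the covariances have bounded condition numbers.

## References

- C. Améndola, A. Engström and C. Haase (2020). Maximum number of modes of Gaussian mixtures. *Information and Inference* 9. arXiv:1702.05066.
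- T. W. Anderson and R. R. Bahadur (1962). Classification into two multivariate normal distributions with different covariance matrices. *Annals of Mathematical Statistics* 33.
- P. Auer, M. Herbster and M. K. Warmuth (1995). Exponentially many local minima for single neurons. *NIPS* 8.
- A. I. Barvinok (1993). Feasibility testing for systems of real quadratic equations. *Discrete & Computational Geometry* 10.
- J. Bhandari and D. Russo (2019). Global optimality guarantees for policy gradient methods. arXiv:1906.01786.
- K. S. Gyamfi, J. Brusey, A. Hunt and E. Gaura (2017). Linear classifier design under heteroscedasticity in linear discriminant analysis. arXiv:1703.08434.
- A. G. Khovanskii (1991). *Fewnomials*. American Mathematical Society.
- A. Morgan and A. Sommese (1987). A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. *Applied Mathematics and Computation* 24.
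- J. Müller and G. Montúfar (2021). The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. arXiv:2110.07409.
- D. J. Newman (1964). Rational approximation to $|x|$. *Michigan Mathematical Journal* 11.
- H. D. Nguyen (2026). Bounds on the number of modes of a Gaussian mixture density. arXiv:2605.15531.
- S. Ray and B. G. Lindsay (2005). The topography of multivariate normal mixtures. *Annals of Statistics* 33.
- S. Ray and D. Ren (2012). On the upper bound of the number of modes of a multivariate normal mixture. *Journal of Multivariate Analysis* 108.
- C. Schmid and J. M. Murray (2024). Dynamics of supervised and reinforcement learning in the non-linear perceptron. *NeurIPS*. arXiv:2409.03749.
- C. Schmid and J. M. Murray (2026). Stochastic learning flow: moment equations for stochastic gradient descent at finite step size. arXiv:2611.00473.
- E. D. Sontag and H. J. Sussmann (1989). Backpropagation can give rise to spurious local minima even for networks without hidden layers. *Complex Systems* 3.
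- G. Szegő (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.
- R. J. Williams (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8.

# Appendix

Convergence of functions below means convergence in $C^2$ on compact sets. By the implicit function theorem, any finite collection of nondegenerate local minima of the limit persists in all sufficiently close approximants.

## Reduction to an algebraic landscape

**Lemma A.** *Let $Q_+,Q_-,Q_0$ be nonnegative polynomials of degree at most two on $\mathbb R^{N-2}$. Suppose that $L$ in (4) has $M$ nondegenerate local minima in $\{Q_+>0,\ t>0\}$. Then the conclusions of Theorem 1 hold with $M$ fixed points in part 1.*

*Proof.* Add $c(1+|p|^2)$ to each polynomial. Fix $c>0$ small enough that the $M$ minima persist, even when a further constant $c$ is added to $Q_0$. The homogenizations $\hat Q(u_0,p)=u_0^2Q(p/u_0)$ are now positive definite quadratic forms.

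For parameters $\sigma,h>0$, set

$$
A=\frac{\Phi'(1/\sigma)}{2\sigma^3},\qquad B=2\sqrt{2\pi}\,A,\qquad\lambda=\frac{2Ah^4}{\nu}.
$$

On vectors $u=(u_*,u_0,p)\in\mathbb R^N$, define

$$
\begin{aligned}
a(u)&=\tfrac12(u_*+u_0), &
|u|^2&=cu_*^2+\hat Q_0(u_0,p),\\
q_-(u)&=\tfrac{\sigma^2}2(u_*^2+u_0^2)+h^2\hat Q_-(u_0,p), &
q_+(u)&=\tfrac{\sigma^2}2u_*^2+\frac{\hat Q_+(u_0,p)}{B^2h^4}.
\end{aligned}
$$

All three quadratic forms are positive definite. In an orthonormal basis for the norm just defined, $a$ and $q_\pm$ specify a centered task.

Parametrize the half-space $a>0$ diffeomorphically by

$$
\mathbf w=u/\tau,\qquad u=(1-hr,\ 1+hr,\ p),\qquad\tau=h\sqrt{t/\nu}.
$$

Since $a(u)=1$, the two reward terms in (2) are $R_\pm=\langle\Phi((1+\tau\zeta)\,q_\pm(u)^{-1/2})\rangle$. Both functions $q_\pm(u)^{-1/2}$ extend smoothly through $h=0$. So do $R_\pm$, as functions of $(h,r,p,t)$, because $\Phi$ has bounded derivatives and $\zeta$ has all moments.

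Using $\langle\zeta\rangle=0$ and $\Phi''(z)=-z\Phi'(z)$, Taylor expansion gives

$$
\begin{aligned}
R_-&=\Phi(1/\sigma)-Ah^2(\sigma^2r^2+Q_-+t)+O(h^3),\\
R_+&=\tfrac12+2Ah^2Q_+^{-1/2}+O(h^3),\\
\tfrac\lambda2|\mathbf w|^2&=Ah^2(Q_0+c)/t+O(h^3).
\end{aligned}
$$

By smoothness, these estimates hold in $C^2$ on compact sets. Hence

$$
\frac{\Phi(1/\sigma)-\frac12-U}{Ah^2}\longrightarrow\sigma^2r^2+L(p,t)
\qquad(h\to0),
$$

where $L$ is formed from the perturbed polynomials. For small $h$, $U$ therefore has $M$ nondegenerate local maxima. Their errors tend to $\frac14+\frac12\Phi(-1/\sigma)>\frac14$. This proves part 1 for each fixed $\sigma$.

Next, consider $\mathbf w^\circ=(1/\sigma,0,0)$. For both classes and every $h$,

$$
y\mathbf w^\circ\cdot\mathbf x\sim\mathcal N\!\left(\tfrac1{2\sigma},\tfrac12\right),
\qquad|\mathbf w^\circ|^2=c/\sigma^2.
$$

Taking first $\sigma$ and then $h$ small makes $U(\mathbf w^\circ)$ arbitrarily close to $1$. Together with (3), this proves part 2.

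Finally, SL is gradient descent on $\langle\mathcal L(y\mathbf w\cdot\mathbf x)\rangle+\frac\lambda2|\mathbf w|^2$, where $\mathcal L(z)=\int_z^\infty\phi(-s)\,ds$. This objective is strongly convex, so its minimizer attracts every trajectory. Since $\mathcal L$ is positive and decreasing, the minimizer's error is at most its objective value divided by $\mathcal L(0)$. That value is at most the value at $\mathbf w^\circ$, which tends to zero in the same order of limits. The constant change of units in $\lambda$ does not affect this. ∎

## Two rational approximations

The first approximation produces the flat valley.

**Lemma B.** *Let $n\ge2$, and let $P,P_1,P_2$ be real polynomials with $\deg P\le2n-2$ and $\deg P_j\le n-1$. Put $\omega=\delta^{2n-1}$. For small $\delta>0$, there are numbers $c_i,d_i$, converging to positive limits as $\delta\to0$, and linear forms $\Lambda_1,\Lambda_2$ on $\mathbb R^n$, with the following property. Define*

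$$
H(\alpha)=\sum_{i=1}^n\frac{c_id_i\alpha}{d_i+\alpha},
\qquad\xi_i(\alpha)=\frac{d_i}{d_i+\alpha}.
$$

*Then, with $\alpha=1+\delta x$ and $\delta\to0$,*

$$
\frac{H(\alpha)-3\alpha^{1/3}}\omega\to P(x),
\qquad\Lambda_j(\xi(\alpha))\to P_j(x),
\qquad\sqrt\omega\,\|\Lambda_j\|\to0.
$$

*Proof.* Write $\alpha=1+z$, $\theta_i=1/(1+d_i)$ and $g_i=c_id_i\theta_i$. Positivity of $c_i,d_i$ is equivalent to $g_i>0$ and $0<\theta_i<1$. We have

$$
\frac{H(1+z)}{1+z}=\sum_i\frac{g_i}{1+\theta_iz},
\qquad
3(1+z)^{-2/3}=\int_0^1\frac{d\rho(\theta)}{1+\theta z},
$$

where $\rho$ is three times the $\mathrm{Beta}(2/3,1/3)$ distribution. The second identity follows by comparing moments with the binomial series.

Gaussian quadrature (Szegő, 1975, §3.4) provides $n$ distinct nodes $\theta_i\in(0,1)$ and positive weights $g_i$ that reproduce the moments of $\rho$ of orders $0,\dots,2n-1$. At this point, the map

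$$
(g,\theta)\mapsto\Big(\sum_ig_i\theta_i^j\Big)_{j=0}^{2n-1}
$$

has an invertible Jacobian. Up to sign, its determinant is $\prod_i g_i$ times a confluent Vandermonde determinant.

The coefficients of the polynomial $\omega P(z/\delta)$ are $O(\delta)$. By the inverse function theorem, an $O(\delta)$ change of $(g,\theta)$ therefore makes

$$
H(1+z)-3(1+z)^{1/3}-\omega P(z/\delta)
$$

vanish to order at least $2n$ at $z=0$. This function is analytic and uniformly bounded on the complex disk $|z|\le1/2$. At $z=\delta x$ it is thus $O(\delta^{2n})=O(\delta\omega)$, uniformly for bounded complex $x$. Cauchy's estimates give the first limit.

Since $\deg P_j<n$ and $\xi_i(1+z)=(1-\theta_i)/(1+\theta_iz)$, partial fractions define linear forms $\Lambda_j$ satisfying

$$
\Lambda_j(\xi(1+z))=\frac{P_j(z/\delta)}{\prod_i(1+\theta_iz)}.
$$

This gives the second limit. The nodes stay separated from each other and from $0$ and $1$, so $\|\Lambda_j\|=O(\delta^{-(n-1)})$. Hence $\sqrt\omega\,\|\Lambda_j\|=O(\delta^{1/2})$. ∎

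The second approximation selects the preferred noise levels. It uses the form of rational function introduced by Newman (1964).

**Lemma C.** *Given distinct $s_1,\dots,s_m>0$, there are $\gamma_j,e_j>0$ for which*

$$
S(t)=\sum_{j=1}^m\frac{\gamma_jt}{t+e_j},\qquad D(s)=2s-S(s^2)
$$

*satisfy $D\ge0$ on $(0,\infty)$, with a zero of order exactly two at each $s_j$.*

*Proof.* Write $\Pi(s)=\prod_j(s+s_j)^2=E(s^2)+sO(s^2)$, where $\deg E=m$ and $\deg O=m-1$. Set $S(t)=2tO(t)/E(t)$. Then

$$
D(s)=\frac{2s\prod_j(s-s_j)^2}{E(s^2)},
$$

which has the required sign and zeros because $E$ has positive coefficients.

It remains to check the partial fractions of $O/E$. The argument $\vartheta(\eta)=2\sum_j\arctan(\eta/s_j)$ of $\Pi(i\eta)$ increases from $0$ to $m\pi$ on $(0,\infty)$. Thus $E(-\eta^2)=\operatorname{Re}\Pi(i\eta)$ has $m$ positive zeros $\eta_j$. The roots of $E$ are therefore simple and equal to $-e_j$, where $e_j=\eta_j^2$.

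From $\eta\,O(-\eta^2)/E(-\eta^2)=\tan\vartheta(\eta)$, the residue of $O/E$ at $-e_j$ is $2/\vartheta'(\eta_j)$. Hence $\gamma_j=4/\vartheta'(\eta_j)>0$. ∎

## Construction of the attractors

*Proof of Theorem 1.* Choose an even integer $\ell$ within distance $1$ of $(N-3)/4$. Put $n=2\ell+1$ and $m=N-3-2\ell$. Then $n+m=N-2$ and

$$
\ell m=\frac{(N-3)^2}8-2\left(\ell-\frac{N-3}4\right)^2\ge\frac{(N-3)^2}8-2.
$$

For $N\ge8$, we have $\ell\ge2$ and $m\ge1$.

Let $Y(x)=2+T_\ell(x)$. Since $\ell$ is even, $Y\ge1$ on $\mathbb R$. The polynomial $Y^4-Y^3$ is therefore nonnegative, and so is a sum of two squares:

$$
Y^4-Y^3=P_1^2+P_2^2,\qquad\deg P_j\le2\ell=n-1.
$$

Apply Lemma B with these $P_j$ and with $P=3Y-2Y^2$. Apply Lemma C with distinct $s_j\in(1,3)$. For $p=(\xi,v)\in\mathbb R^n\times\mathbb R^m$, define

$$
\begin{aligned}
Q_+&=\sum_ic_i\xi_i^2,\\
Q_-&=\sum_ic_id_i(\xi_i-1)^2+\omega\sum_j\gamma_j(v_j-1)^2,\\
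Q_0&=\omega^2\Big(\Lambda_1(\xi)^2+\Lambda_2(\xi)^2+\sum_j\gamma_je_jv_j^2\Big).
\end{aligned}
\tag{6}
$$

Introduce an auxiliary variable $\alpha>0$, and set

$$
\tilde L(p,t,\alpha)=Q_-+\alpha Q_+-3\alpha^{1/3}+Q_0/t+t.
$$

Its second derivative in $\alpha$ is positive. Its first derivative vanishes exactly when $Q_+=\alpha^{-2/3}$, and then $\tilde L=L$. Distinct nondegenerate local minima of $\tilde L$ therefore give distinct nondegenerate local minima of $L$.

Make the invertible change of variables

$$
\alpha=1+\delta x,\qquad\xi=\xi(\alpha)+\sqrt\omega\,\eta,\qquad t=\omega s^2\quad(s>0).
$$

Completing the square in $\xi$ gives the exact identity

$$
\begin{aligned}
\frac{\tilde L}\omega={}&\sum_ic_i(d_i+\alpha)\eta_i^2+\frac{H(\alpha)-3\alpha^{1/3}}\omega
+\frac{\Lambda_1(\xi)^2+\Lambda_2(\xi)^2}{s^2}+s^2\\
&+\sum_j\gamma_j\left[(v_j-1)^2+\frac{e_jv_j^2}{s^2}\right].
\end{aligned}
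$$

Now let $\delta\to0$ and use Lemma B. The first term converges to a positive definite quadratic form in $\eta$. The second converges to $3Y-2Y^2$. The third converges to $(Y^4-Y^3)/s^2$, because $\sqrt\omega\,\|\Lambda_j\|\to0$.

The last sum does not depend on $\delta$. It has a positive definite Hessian in $v$, and its minimum over $v$ is

$$
\sum_j\frac{\gamma_je_j}{s^2+e_j}=\sum_j\gamma_j-2s+D(s).
$$

Minimizing the limit over $\eta$ and $v$ therefore leaves, up to a constant,

$$
3Y-2Y^2+\frac{Y^4-Y^3}{s^2}+s^2-2s+D(s).
$$

This equals (5), by the identities

$$
(Y-s)^2(Y+s)^2=Y^4-2Y^2s^2+s^4,\qquad(Y-s)^2(Y+2s)=Y^3-3Ys^2+2s^3.
$$

For each $j$, the equation $Y(x)=s_j$ has $\ell$ simple real roots. At each of the resulting $\ell m$ points $(x,s_j)$, the functions $Y-s$ and $s-s_j$ are local coordinates. In these coordinates, the quadratic part of (5) is

$$
(4-3/s_j)(Y-s)^2+\tfrac12D''(s_j)(s-s_j)^2,
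$$

which is positive definite.

The limit thus has at least $\ell m$ nondegenerate local minima. For small $\delta$, so do $\tilde L$ and $L$. Fix such a $\delta$ and apply Lemma A. ∎

## Counting fixed points

Analytic functions $f_1,\dots,f_r$ on $\mathbb R^n$ form a *Pfaffian chain of degree $d$* if each partial derivative of $f_i$ is a polynomial of degree at most $d$ in $z,f_1,\dots,f_i$. The next lemma is Khovanskii's induction with two degrees tracked separately.

**Lemma D.** *Let $f_1,\dots,f_r$ be such a chain, let $d,\Delta\ge2$, and let $1\le K\le n$. Consider $n$ polynomial equations in $(z,f(z))$. Suppose that each has total degree at most $\Delta$ in $z_1,\dots,z_K$, and total degree at most $d$ in the other arguments. Then the system has at most $C(n,r,d)\Delta^K$ nondegenerate real solutions.*

*Proof.* For $r=0$, the multihomogeneous Bézout theorem bounds the number of isolated complex solutions by $\binom nK\Delta^Kd^{\,n-K}$ (Morgan and Sommese, 1987).

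For $r\ge1$, take any $M$ nondegenerate solutions. Replace $f_r$ by a new variable $z_{n+1}$, obtaining a map $\mathcal G:\mathbb R^{n+1}\to\mathbb R^n$. Perturb the constant terms slightly. By Sard's theorem, we may assume that the $M$ solutions persist and that zero is a regular value of both $\mathcal G$ and the original system.

Then $\Gamma=\mathcal G^{-1}(0)$ is a properly embedded smooth curve. The signed maximal minors of the Jacobian of $\mathcal G$ form a nowhere vanishing tangent field $V$. The original solutions are the zeros of $g=z_{n+1}-f_r$ on $\Gamma$, and these zeros are simple.

Write the derivative of $g$ along $V$ as a polynomial in the variables and the chain. Replace $f_r$ by $z_{n+1}$ in that polynomial, and call the result $J$. It agrees with the derivative at the zeros of $g$, so it has opposite signs at consecutive zeros.

From each of the $M$ zeros, follow $\Gamma$ in the direction of $V$. The arc either ends at the next zero or leaves every bounded set. These $M$ arcs have disjoint interiors. By Sard's theorem on $\Gamma$:

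- For generic small $\epsilon$, each arc of the first kind contains a nondegenerate solution of $\mathcal G=0,\ J=\epsilon$.
- For generic large $\rho$, each arc of the second kind contains a nondegenerate solution of $\mathcal G=0,\ \sum_{i\le n+1}z_i^2=\rho$.

Both systems use only $f_1,\dots,f_{r-1}$. Their degrees are $O(\Delta)$ in the first $K$ variables and $O(1)$ in the others, with constants depending on $n,r,d$. Induction on $r$ bounds $M$. ∎

*Proof of Theorem 2.* After rescaling $\mathbf w$, time and $\lambda$, the closed form derived by Schmid and Murray reads

$$
\mathbf F=\beta_+\mathbf m_++\beta_-\mathbf m_--\mathsf M(\alpha)\mathbf w,
\qquad\mathsf M(\alpha)=\lambda I+\alpha_+\Sigma_++\alpha_-\Sigma_-.
$$

For each class, write $b=\sqrt q$, $f_1=(1+b^2)^{-1/2}$ and $f_2=(1+2b^2)^{-1/2}$. Its coefficients are

$$
\alpha=\frac{f_1}{\sqrt{2\pi}}e^{-a^2f_1^2/2}\big(2\Phi(af_1f_2)-1\big),
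\qquad\beta=2\,T(af_1,f_2),
\tag{7}
$$

where $T$ is Owen's function. The functions

$$
f_1,\quad f_2,\quad e^{-a^2f_1^2/2},\quad e^{-a^2f_1^2f_2^2/2},\quad\Phi(af_1f_2),\quad T(af_1,f_2)
$$

form a Pfaffian chain in $(a,b)\in\mathbb R^2$. For the last member, this follows from

$$
\partial_hT(h,c)=-\Phi'(h)\big(\Phi(hc)-\tfrac12\big),\qquad
\partial_cT(h,c)=\frac{e^{-h^2(1+c^2)/2}}{2\pi(1+c^2)},
$$

together with $1/(1+f_2^2)=(1+2b^2)f_1^2/2$.

Take any $M$ attractors. They are strict local maxima of $U$, so $\mathbf F+\mathbf e$ has at least $M$ zeros for every sufficiently small constant vector $\mathbf e$.

The function $\det\mathsf M(\alpha(\mathbf w))$ is analytic, since (7) depends on $b$ only through $b^2$. It equals $\lambda^N$ at the origin. Its zero set, and the image of that set under $\mathbf F$, therefore have measure zero. Using also Sard's theorem, choose a small $\mathbf e$ such that every zero of $\mathbf F+\mathbf e$ is nonzero, is nondegenerate, and has $\mathsf M$ invertible.

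Now regard $(\alpha_\pm,\beta_\pm,a_\pm,b_\pm)$ as eight unknowns, and put

$$
\mathbf W=\mathsf M(\alpha)^{-1}(\beta_+\mathbf m_++\beta_-\mathbf m_-+\mathbf e).
$$

Impose the four equations (7), together with

$$
a_\pm=\mathbf m_\pm\cdot\mathbf W,\qquad b_\pm^2=\mathbf W^T\Sigma_\pm\mathbf W.
\tag{8}
$$

Let $\Psi(\mathbf w)$ be the eight values computed from $\mathbf w\ne0$, with $b_\pm>0$. Each zero $\mathbf w$ of $\mathbf F+\mathbf e$ gives a solution $\Psi(\mathbf w)$. These solutions are distinct because $\mathbf w=\mathbf W(\Psi(\mathbf w))$.

They are also nondegenerate. Since $\mathbf F+\mathbf e=\mathsf M\,(\mathbf W(\Psi(\mathbf w))-\mathbf w)$, the matrix $I-D\mathbf W\,D\Psi$ is invertible. Hence so is $I-D\Psi\,D\mathbf W$. Any vector in the kernel of the linearization of (7)–(8) is fixed by $D\Psi\,D\mathbf W$, and therefore vanishes.

Multiply (8) by $(\det\mathsf M)^2$. The resulting polynomials have degree at most $2N$ in $\alpha_\pm$ and at most $2$ in the other unknowns. Lemma D, with eight variables, a chain of length twelve and $K=2$, gives $M\le CN^2$. ∎

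*Proof of Proposition 3.* On the hyperplane, put $z_\pm=q_\pm^{-1/2}$, so that $\operatorname{err}=\frac12\sum_\pm\Phi(-z_\pm)$. Define $\alpha>0$ by

$$
\alpha z_-^3e^{-z_-^2/2}=z_+^3e^{-z_+^2/2}.
\tag{9}
$$

Set $\mathsf M=\alpha\Sigma_++\Sigma_-$ and $\mathbf W(\alpha)=\mathsf M^{-1}\boldsymbol\mu/(\boldsymbol\mu^T\mathsf M^{-1}\boldsymbol\mu)$. The restricted gradient is a positive multiple of the projection of $\mathsf M(\mathbf w-\mathbf W)$ onto $\boldsymbol\mu^\perp$. The compression of $\mathsf M$ to $\boldsymbol\mu^\perp$ is invertible.

As in the preceding proof, nondegenerate critical points therefore give distinct nondegenerate solutions $(\alpha,z_+,z_-)$ of (9) and $z_\pm^2\mathbf W^T\Sigma_\pm\mathbf W=1$. After clearing denominators, the degree in $\alpha$ is at most $2N$ and the other degrees are bounded. Apply Lemma D with $K=1$ and the chain $e^{-z_\pm^2/2}$. ∎

*Proof of Corollary 5.* For the upper bound, repeat the proof of Theorem 2 with $4K$ unknowns. Only $\alpha_1,\dots,\alpha_K$ appear with degree growing in $N$, so Lemma D gives $O(N^K)$.

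For the lower bound, use the construction in Lemma A with one component of the form $q_-$ and $K-1$ components of the form $q_+$, each with its own polynomial $Q_+^{(j)}$. Multiply $\lambda$ by $2/K$. The same expansions give the landscape

$$
Q_--2\sum_{j=1}^{K-1}\big(Q_+^{(j)}\big)^{-1/2}+Q_0/t+t.
$$

Use (6) for $j=1$. For each further $j$, introduce $n$ new coordinates $\xi$, set $Q_+^{(j)}=\sum_i c_i\xi_i^2$, and add $\sum_i c_id_i(\xi_i-1)^2$ to $Q_-$. Take these coefficients from Lemma B with $P=T_{2n-2}$.

The substitution used for Theorem 1 sends each new block, in the limit, to $P(x)$ plus a positive definite form in $\eta$. The block therefore has at least $n-1$ nondegenerate minima for small $\delta$. The blocks are uncoupled, so there are at least $\ell m(n-1)^{K-2}$ minima in total. Taking $\ell,m,n$ of order $N/K$ proves the claim. ∎

## Error at a fixed point

*Proof of Theorem 4.* Choose $Z>0$ with $\Phi(-Z)\le2\varepsilon$. Let $\mathbf w$ be a fixed point. It is nonzero because $\mathbf F(0)=2k(0)\boldsymbol\mu$. Write

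$$
a=\boldsymbol\mu\cdot\mathbf w,\qquad b_\pm=\sqrt{q_\pm},\qquad X_\pm=a+b_\pm G,\qquad\beta_\pm=\langle k(X_\pm)\rangle.
$$

The equation $\mathbf w\cdot\mathbf F=0$ becomes

$$
\lambda|\mathbf w|^2=\sum_\pm\langle X_\pm k(X_\pm)\rangle.
\tag{10}
$$

Since $k$ is even, each summand has the sign of $a$. Hence $a>0$, and both classes have error below $1/2$. If $a/b_\pm>Z$ for either class, we are done. Suppose instead that $a/b_\pm\le Z$ for both. We establish two estimates for each class, dropping its subscript.

First,

$$
-Z\beta\le\langle Gk(X)\rangle\le0.
\tag{11}
$$

The left inequality follows from $\langle Xk(X)\rangle\ge0$. The right one follows from $k(a+bg)\le k(a-bg)$ for $g>0$.

Second, the function $zk(z)$ is bounded and has integral zero, while the density of $X$ has Lipschitz constant at most $b^{-2}$. Thus $\langle Xk(X)\rangle\le C\min(1,b^{-2})$, with $C$ depending only on $k$. Also,

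$$
\beta\ge k(1)\Pr\big(|G+a/b|\le\min(1,b^{-1})\big)\ge2k(1)\,\Phi'(Z+1)\min(1,b^{-1}).
$$

Combining these with (10) gives

$$
\sqrt\lambda\,|\mathbf w|\le C_Z(\beta_++\beta_-),
\tag{12}
$$

where $C_Z$ depends only on $Z$ and $k$.

Now let $\mathbf w'$ be any weight vector, with corresponding quantities $a',b'_\pm$. Within a class, the conditional mean of $X'=y\mathbf w'\cdot\mathbf x$ given $X=y\mathbf w\cdot\mathbf x$ is $a'+\varrho b'G$ for some $|\varrho|\le1$. By (11),

$$
\langle k(X)X'\rangle\ge\beta(a'-Zb').
$$

Sum over the classes and use $\mathbf w'\cdot\mathbf F(\mathbf w)=0$. The left side becomes $\lambda\mathbf w\cdot\mathbf w'$, so Cauchy–Schwarz and (12) give

$$
a'\le Z\max_\pm b'_\pm+C_Z\sqrt\lambda\,|\mathbf w'|.
\tag{13}
$$

Take $\mathbf w'$ with $U(\mathbf w')\ge1-\delta$. By (2) and the symmetry of $G$ and $\zeta$,

$$
\lambda|\mathbf w'|^2\le2\delta,\qquad\Phi(-a'/b'_\pm)\le2\delta,\qquad\Pr(\zeta\le-a')\le2\delta.
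$$

For $\delta$ small in terms of $Z$ and $k$, these imply $a'\ge1$ and $a'\ge2Z\max_\pm b'_\pm$. Then (13) yields $\frac12\le C_Z\sqrt{2\delta}$, which is false for small $\delta$.

Thus one class has $a/b>Z$, and $\operatorname{err}(\mathbf w)\le\frac14+\frac12\Phi(-Z)\le\frac14+\varepsilon$. ∎
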